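\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cone}{cone}
\newcommand{\xray}{\textsc{Xray}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{A Short Correctness Proof for Conical Hull Algorithms in Separable Non-negative Matrix Factorization}
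\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \xray{} algorithms of \citet{ksk} compute a separable non-negative matrix factorization by selecting one column of the data at a time. Their correctness theorem says that a column which uniquely maximizes the selection score generates a new extreme ray of the data cone. The original proof rests on two lemmas about the signs of the scores, derived from the KKT conditions, and on an expansion of the data in the extreme rays. We give a two-paragraph proof that needs none of these. It rescales the selected column to the level of the exterior point and expands one square. The same proof applies to a variant of the algorithm for which both lemmas are false.
\end{abstract}

\section{Introduction}
A Non-negative Matrix Factorization (NMF) of an $m\times n$ matrix $\vX$ is a representation $\vX=\vW\vH$ with $\vW\in\reals_+^{m\times r}$ and $\vH\in\reals_+^{r\times n}$. Write $\cone(\vW)$ for the set of non-negative linear combinations of the columns of $\vW$, and $\vX_A$ for the columns of $\vX$ indexed by a set $A$. Geometrically, an NMF encloses the data in $\cone(\vW)$. The problem becomes tractable when the generators of this cone can be found among the data \citep{donoho,arora}.

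\begin{defn}
{\bf Separability:} The matrix $\vX$ is separable with inner dimension $r$ if $\cone(\vX)=\cone(\vX_A)$ for some set $A$ of $r$ indices. When $r$ is as small as possible, the columns of $\vX_A$ are called anchors.
\end{defn}

The \xray{} algorithms look for anchors by projecting a data point onto the cone of the columns chosen so far and scoring every column against the residual. The main theorem of \citet[Theorem 2.1]{ksk} guarantees that a unique top-scoring column is both \emph{extreme} and \emph{new}. Our purpose is to simplify its proof.

\medskip\noindent
{\bf Related Work}: The strategy of growing a hull by maximizing a separating linear function is due to \citet{clarkson}, \citet{ottmann} and, for cones, \citet{dula}. \citet{ksk} justify their version of it through signs: old anchors have non-positive scores, while the exterior point has a positive one. \citet[Theorem 3.1]{ks} follow the same plan for the $\ell_1$ loss, and we know of no simpler published proof. The correctness results of \citet{gv}, \citet{snpa} and \citet{collapse} concern other selection rules.

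The two ingredients used below are classical. One is that a ray cut out by a supporting hyperplane is extreme. The other is the line-segment step of von Neumann's algorithm \citep{dantzig}, which has close relatives in \citet{fw}, \citet{gilbert} and \citet{wolfe}. The angle condition behind that step defines a \emph{strict pivot} in the Triangle Algorithm of \citet{kalantari}, an algorithm that \citet{avta} apply to vertex enumeration and NMF. These methods work with convex hulls. What we add is the observation that one rescaling turns the column chosen by \xray{} into a strict pivot, so that nothing specific to projections onto cones has to be proved.

\medskip\noindent
{\bf Contributions}:
\begin{compactitem}[$\circ$]
\item We prove the theorem at full strength, directly from the definitions. The proof uses no auxiliary lemma, no Lagrange multiplier and no structure theorem for cones.
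\item We extend the argument to ties and deduce termination after exactly $r$ iterations.
\item We show by example that the argument bypasses the two sign lemmas, since it remains valid where they fail.
\end{compactitem}

\section{Correctness of the Conical Hull Algorithms}
{\bf An informal description}: Let $\vX_i$ be a point outside the current cone and let $\vz$ be its projection. The selection rule rotates a hyperplane until it touches the data cone along a single ray, which is therefore extreme. Slide along this ray to the point $\vy$ at the same level as $\vX_i$, where level is measured by the denominator of the score. Because $\vy$ scores at least as well as $\vX_i$, the triangle $\vz,\vX_i,\vy$ has an angle of at least $90^\circ$ at $\vX_i$. The side from $\vz$ to $\vy$ then passes closer to $\vX_i$ than $\vz$ does, so $\vy$ cannot be in the current cone.

\medskip\noindent
{\bf Cones, Rays and Residuals}: Let $\vX_j$ be the $j$th column of $\vX$ and let $\cc=\cone(\vX)$. The \emph{ray} of a non-zero $\vv\in\cc$ is $\{t\vv:t\geq0\}$. It is \emph{extreme} if, whenever a sum of elements of $\cc$ lies on it, every summand does. In particular, $\vv$ is then not a conic combination of points of $\cc$ off the ray. The \emph{current cone} is $\ck=\cone(\vX_A)$, with $\ck=\{0\}$ when $A$ is empty. The \emph{residual} of $\vX_i$ is $\vR_i=\vX_i-\vz$, where $\vz$ is the point of $\ck$ nearest to $\vX_i$ in the Euclidean norm $\|\cdot\|$.

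\subsection{Algorithm, Correctness Proof and Variations}
Algorithm~\ref{alg:xray} restates \xray{}. We assume only that $\vp^T\vX_j>0$ for all $j$. This holds in the setting of \citet{ksk}, where $\vp$ is strictly positive and the columns are non-negative and non-zero (a zero column has no score and is discarded). The exterior point is arbitrary, so their \emph{rand}, \emph{max} and \emph{dist} criteria are all covered. They stop when $|A|=r$, but the theorem concerns a single iteration and does not depend on the stopping rule.

\begin{algorithm}[ht]
\caption{\xray{} \citep{ksk}}
\label{alg:xray}
\begin{algorithmic}
\STATE {\bf Input:} $\vX\in\reals^{m\times n}$ and $\vp\in\reals^m$ with $\vp^T\vX_j>0$ for all $j$
\STATE {\bf Initialize:} $A\gets\emptyset$, $\vR\gets\vX$
\WHILE{$\vR\neq0$}
\STATE 1. {\bf Detection:} choose any $i$ with $\vR_i\neq0$, and add to $A$ an index
\begin{equation}
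j^\star\in\argmax_j\ \frac{\vR_i^T\vX_j}{\vp^T\vX_j}.
\label{eq:score}
\end{equation}
\STATE 2. {\bf Projection:} take $\vH\in\argmin_{\vB\geq0}\|\vX-\vX_A\vB\|_{\mathrm F}$ and set $\vR\gets\vX-\vX_A\vH$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{thm}[\citealp{ksk}]
\label{thm:main}
In any iteration in which the maximizer in Eqn.~\ref{eq:score} is unique, $\vX_{j^\star}$ generates an extreme ray of $\cc$. This ray is not contained in the current cone $\ck$, and so was not selected earlier.
\end{thm}

\begin{proof}
\emph{The ray is extreme.} Let $\lambda$ be the maximum in Eqn.~\ref{eq:score}. The linear function $\ell(\vv)=(\lambda\vp-\vR_i)^T\vv$ is zero at $\vX_{j^\star}$ and positive at every other column. Hence on $\cc$ it is non-negative and vanishes exactly on the ray of $\vX_{j^\star}$. If a sum of elements of $\cc$ lies on this ray, then $\ell$ vanishes on every summand, so every summand lies on the ray.

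\emph{The ray is new.} Let $\vy$ be the point of the ray with $\vp^T\vy=\vp^T\vX_i$. The score is unchanged by positive scaling, so maximality gives $\vR_i^T\vy\geq\vR_i^T\vX_i$. Let $\vz=\vX_i-\vR_i$ be the point of $\ck$ nearest to $\vX_i$, and put $\vz_t=(1-t)\vz+t\vy$. For small $t>0$,
\begin{equation}
\|\vX_i-\vz_t\|^2=\|(1-t)\vR_i+t(\vX_i-\vy)\|^2
\leq(1-t)^2\|\vR_i\|^2+t^2\|\vX_i-\vy\|^2<\|\vR_i\|^2,
\label{eq:segment}
\end{equation}
because the cross term is non-positive and $\vR_i\neq0$. Thus $\vz_t$ is closer to $\vX_i$ than $\vz$ is, and so $\vz_t\notin\ck$. Since $\ck$ is convex and contains $\vz$, it does not contain $\vy$.
\end{proof}

\noindent
{\bf Remarks}: (1) The second paragraph does not use uniqueness, so every maximizing column lies outside $\ck$.
(2) If $J$ is the set of all maximizers, then $\ell$ is non-negative on $\cc$ and vanishes there exactly on $\cf=\cone(\vX_J)$. A sum of elements of $\cc$ therefore lies in $\cf$ only if every summand does, and so every extreme ray of $\cf$ is extreme in $\cc$.
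(3) If $|J|=2$, the two columns either lie on one ray or are linearly independent. In both cases each generates an extreme ray of $\cf$, hence of $\cc$. This recovers the remark on two-way ties in \citet{ksk}.

\medskip\noindent
{\bf Ties and Termination}: For larger ties, \citet{ksk} suggest a recursive call. One can instead use the largest-norm rule familiar from \citet{gv}. Put $\vY_j=\vX_j/\vp^T\vX_j$.

\begin{cor}
Suppose that, among the maximizers in Eqn.~\ref{eq:score}, one with largest $\|\vY_j\|$ is always chosen. Then Algorithm~\ref{alg:xray} stops with $\vX=\vX_A\vH$ after exactly $r$ iterations, where $r$ is the number of extreme rays of $\cc$.
\end{cor}

\begin{proof}
For $j\in J$ we have $\|\vY_j\|\leq\|\vY_{j^\star}\|$, and therefore
\[
\|\vY_{j^\star}\|^2-\vY_{j^\star}^T\vY_j\ \geq\ \tfrac12\|\vY_{j^\star}-\vY_j\|^2 .
\]
So on $\cf$ the linear function $\vv\mapsto(\|\vY_{j^\star}\|^2\vp-\vY_{j^\star})^T\vv$ is non-negative and vanishes exactly on the ray of $\vX_{j^\star}$. As before, this ray is extreme in $\cf$. By Remarks (1) and (2), it is new and extreme in $\cc$.

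No column is chosen twice, so the algorithm stops. At that point $\vR=0$ and $\cc=\cone(\vX_A)$. A generator of any extreme ray is then a conic combination of the columns of $\vX_A$, so one of these columns lies on that ray. Each extreme ray has thus been selected exactly once.
\end{proof}

\noindent
{\bf A Convex Hull variation}: Suppose that all columns have the same value of $\vp^T\vX_j$, that $A$ is non-empty, and that residuals are computed by projecting onto the convex hull of the columns of $\vX_A$. Then $\vy=\vX_{j^\star}$. The proof of Theorem~\ref{thm:main} used only that $\ck$ is convex and that $\vz$ is its nearest point to $\vX_i$. Without change, it shows that a unique maximizer generates an extreme ray and that $j^\star\notin A$.

\subsection{Comparison with Earlier Arguments}
{\bf Extremality}: The original proof starts from the fact that the extreme rays generate $\cc$. It writes each normalized column in terms of the normalized anchors, checks that the coefficients sum to one, and bounds the resulting averages. The function $\ell$ replaces these steps and never refers to the undiscovered anchors. That the extreme rays generate $\cc$ comes out as a consequence, in the corollary.

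\medskip\noindent
{\bf Newness}: The original proof uses its Lemmas 2.1 and 2.2, which state that
\begin{equation}
\vR^T\vX_A\leq0,\qquad\text{and}\qquad \vR_i^T\vX_i>0\ \text{ whenever }\vR_i\neq0.
\label{eq:signs}
\end{equation}
They are obtained from a Lagrangian, using stationarity, dual feasibility and complementary slackness. One could quote the decomposition theorem of \citet{moreau} instead, but that moves their content into a citation. One could also prove them by hand. That takes two perturbation arguments, one moving $\vz$ along an old anchor and one shrinking it towards the origin, followed by an evaluation of $\vR_i^T\vX_i$ and a comparison of signs. All three routes compare scores with zero. Our proof compares $\vy$ directly with $\vX_i$, and needs only the single perturbation in Eqn.~\ref{eq:segment}.

\medskip\noindent
{\bf An example}: The inequalities in Eqn.~\ref{eq:signs} are not implicit in our proof. In the convex hull variation, take
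\[
\vX=\begin{pmatrix}4&6&3\\2&0&2\\0&0&1\end{pmatrix},\qquad \vp=(1,1,1)^T,\qquad A=\{1\}.
\]
The columns are linearly independent, so all three are anchors, and each has sum $6$. The non-zero residuals are $\vR_2=(2,-2,0)^T$ and $\vR_3=(-1,0,1)^T$, with
\[
\vR_2^T\vX=(4,\ 12,\ 2),\qquad \vR_3^T\vX=(-4,\ -6,\ -2).
\]
Both inequalities fail, since $\vR_2^T\vX_1>0$ and $\vR_3^T\vX_3<0$. Our proof still applies, and the two residuals select the new anchors $\vX_2$ and $\vX_3$ respectively.

\section{Conclusions and Future Work}
The correctness of \xray{} follows from one supporting hyperplane and one line segment. Like the original theorem, the result is about exact data and exact projections, and it does not cover the separate \emph{greedy} variant of \citet{ksk}. Since Eqn.~\ref{eq:segment} also bounds how far a residual shrinks in one iteration, it may be a useful starting point for an analysis under noise.

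\begin{thebibliography}{99}
\small
\bibitem[Arora et~al.(2012)]{arora}
S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization -- provably. In \emph{STOC}, 2012.

\bibitem[Awasthi et~al.(2018)]{avta}
P.~Awasthi, B.~Kalantari and Y.~Zhang. Robust vertex enumeration for convex hulls in high dimensions. arXiv:1802.01515, 2018.

\bibitem[Clarkson(1994)]{clarkson}
K.~L. Clarkson. More output-sensitive geometric algorithms. In \emph{FOCS}, 1994.

\bibitem[Dantzig(1992)]{dantzig}
G.~B. Dantzig. An $\epsilon$-precise feasible solution to a linear program with a convexity constraint in $1/\epsilon^2$ iterations independent of problem size. Technical Report SOL 92-5, Stanford University, 1992.

\bibitem[Donoho \& Stodden(2003)]{donoho}
D.~Donoho and V.~Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In \emph{NIPS}, 2003.

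\bibitem[Dul\'a et~al.(1998)]{dula}
J.~H. Dul\'a, R.~V. Helgason and N.~Venugopal. An algorithm for identifying the frame of a pointed finite conical hull. \emph{INFORMS Journal on Computing}, 10(3), 1998.

\bibitem[Frank \& Wolfe(1956)]{fw}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

\bibitem[Gilbert(1966)]{gilbert}
E.~G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM Journal on Control}, 4, 1966.

\bibitem[Gillis(2013)]{snpa}
N.~Gillis. Successive nonnegative projection algorithm for robust nonnegative blind source separation. arXiv:1310.7529, 2013.

\bibitem[Gillis \& Vavasis(2012)]{gv}
N.~Gillis and S.~A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. arXiv:1208.1237, 2012.

\bibitem[Kalantari(2012)]{kalantari}
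B.~Kalantari. A characterization theorem and an algorithm for a convex hull problem. arXiv:1204.1873, 2012.

\bibitem[Kumar \& Sindhwani(2013)]{ks}
A.~Kumar and V.~Sindhwani. Near-separable non-negative matrix factorization with $\ell_1$- and Bregman loss functions. arXiv:1312.7167, 2013.

\bibitem[Kumar et~al.(2012)]{ksk}
A.~Kumar, V.~Sindhwani and P.~Kambadur. Fast conical hull algorithms for near-separable non-negative matrix factorization. arXiv:1210.1190, 2012.

\bibitem[Moreau(1962)]{moreau}
J.-J. Moreau. D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. \emph{C. R. Acad. Sci. Paris}, 255, 1962.

\bibitem[Nguyen \& Pimentel-Alarc\'on(2025)]{collapse}
M.~Nguyen and D.~Pimentel-Alarc\'on. Nonnegative matrix factorization through cone collapse. arXiv:2512.07879, 2025.

\bibitem[Ottmann et~al.(1995)]{ottmann}
Th.~Ottmann, S.~Schuierer and S.~Soundaralakshmi. Enumerating extreme points in higher dimensions. In \emph{STACS}, 1995.

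\bibitem[Wolfe(1976)]{wolfe}
P.~Wolfe. Finding the nearest point in a polytope. \emph{Mathematical Programming}, 11, 1976.
\end{thebibliography}

\end{document}
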